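\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toProb}{\overset{p}{\to}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\oob}{\hat{\varphi}^{(i)}(X_i)}
\newcommand{\neff}{n_{\mathrm{eff}}}
\DeclareMathOperator{\diam}{diam}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Consistency of Random Forest Prediction Error Estimation\\ without Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Hardin (2021) estimate the conditional distribution of a random forest's prediction error by giving out-of-bag weights to out-of-bag errors. They prove consistency only for a surrogate that splits the sample in three and grows two infinite forests. We determine when the original estimator is consistent. For any tree-growing algorithm with local weights, and under mild side conditions, it is consistent if and only if the largest weight vanishes and the out-of-bag predictions of the weighted units approach the prediction at the test point. Honesty and growing leaves are not required. We also give a finite-sample bound in terms of an effective sample size. For light-tailed responses and regular trees whose leaves have comparable sizes $k$ with $(\log\log n)^2\ll k\ll n$, we obtain consistency and a rate for any number of trees, with no stability assumption. A counterexample shows that comparability of leaf sizes cannot simply be dropped.
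\end{abstract}

\section{Introduction}
\label{sec:intro}

A random forest \citep{breiman2001} predicts a real response $Y$ from covariates $X$ by an average $\hat\varphi(X)$ of randomized trees. How far an individual prediction can be trusted is described by the conditional prediction error distribution
\[
F_E(e\mid x):=\Pr\left(Y-\hat\varphi(X)\le e\mid X=x\right).
\]
\citet{lu2021} proposed estimating it by a weighted empirical distribution of out-of-bag errors. Each training unit is weighted by how often it is out of bag and in the same leaf as $x$. This estimator needs only one forest and is implemented in the \texttt{R} package \texttt{forestError}.

Their consistency theorem concerns a different estimator, in which one third of the data grows the forest, another third supplies the responses for a second forest that defines the weights, and the last third supplies the errors. They leave the consistency of the original estimator open. The obstacle is that each response enters the weights and the errors of all the other units.

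This paper analyzes the original estimator. Our main result, Theorem~\ref{th:main}, gives two conditions that together are necessary and sufficient for its consistency when the weights are local. Both involve only quantities that can be computed from the fitted forest. The theorem allows bootstrap resampling, finitely many trees, leaves of bounded size, and splits that depend on the in-bag responses in any way. Theorem~\ref{th:finite} is a finite-sample counterpart. Theorem~\ref{th:regular} proves consistency, with a rate, from assumptions on the data distribution and the tree-growing rule alone. Proposition~\ref{prop:counter} shows that regular trees with very unequal leaves can make the estimator inconsistent at every point.

Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:setup} fixes notation. Section~\ref{sec:est} recalls the estimator and the theorem of Lu and Hardin. Section~\ref{sec:theory} states our results, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendices.

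\section{Related Work}
\label{sec:review}

To our knowledge, no consistency theorem has been published for the single-forest estimator. Three lines of work come close.

The first uses out-of-bag errors without weights. \citet{zhang2020} justify the resulting intervals when the noise is additive and independent of $X$ and the forest is consistent. \citet{wang2023} obtain marginal coverage from the stability of bagging proved by \citet{soloff2024}. These results do not address error distributions that vary with $x$. \citet{rhodes2025} propose another way of localizing out-of-bag errors.

The second obtains conditional guarantees from held-out data. Besides \citet{lu2021}, it includes \citet{amoukou2023} and \citet{craig2026}, who fit a forest to calibration residuals. The latter keep the predictor fixed and use an infinite honest forest grown on subsamples of size $o(n)$. In our setting, one sample and one set of trees produce the predictor, the errors, and the weights.

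The third concerns forest-weighted averages of responses. \citet{meinshausen2006} and \citet{elie2022} study quantile regression forests. The latter allow response-dependent splits when leaves hold more than $\sqrt n\log n$ units. \citet{wager2015} control leaf means uniformly over rectangles, and Lemma~\ref{lem:good} is a local version of that idea. \citet{bettinger2026} use, tree by tree, the independence of out-of-bag responses from the partition, in a regime where leaves contain many units. A tree-by-tree argument cannot give consistency when leaves have bounded size.

Several of our tools are borrowed. Lemma~\ref{lem:div} is a standard inequality in the calculus of independent variables \citep{decreusefond2019}, close to the leave-one-out argument of \citet{rogers1978}. Lemma~\ref{lem:level} adapts the level-1 inequality \citep{talagrand1996,odonnell2014} to resampling. With a constant on its right side, it is essentially the bound of \citet{soloff2024}. Vanishing weights appear in the consistency theorem of \citet{stone1977}, whose weights may not depend on the responses. Measuring the variance of a forest by the overlap of two leaves follows \citet{biau2012} and \citet{klusowski2021}.

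\section{Setup and Notation}
\label{sec:setup}

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $n\ge3$ and conditional distribution function $F_Y(\cdot\mid z)$. A tree is governed by $\omega=(W,\theta)$, which is independent of the data. Here $W_i$ counts how often unit $i$ occurs in a fixed number of uniform draws, made with or without replacement, and $\theta$ is an independent seed. Let $O_i(\omega):=\one(W_i=0)$ and $q:=\Pr(O_1=1)$. We assume throughout that
\[
\Pr(O_2=1\mid O_1=1)\ge q_0
\]
for a constant $q_0>0$, which implies $q\ge q_0$. The standard bootstrap satisfies this with $q_0=1/8$. We write $\EE_\omega$ for expectation over $\omega$ with the data fixed.

A tree-growing algorithm assigns to each point $z$, measurably, a leaf $R_\omega(z)\ni z$ and a prediction $T_\omega(z)$. \emph{Unless stated otherwise, we require only that these be functions of $\omega$, the covariates, and the in-bag responses.} A forest uses independent copies $\omega_1,\dots,\omega_B$, and we abbreviate the subscript $\omega_b$ to $b$. Its predictions and out-of-bag predictions are
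\[
\hat\varphi(z):=\frac1B\sum_{b=1}^BT_b(z),\qquad
\oob:=\frac{\sum_bO_i(\omega_b)T_b(X_i)}{\sum_bO_i(\omega_b)}.
\]

Fix a test point $x$. In the terminology of \citet{lu2021}, unit $i$ is an out-of-bag cohabitant of $x$ when $a_i(\omega):=O_i(\omega)\one(X_i\in R_\omega(x))$ equals one. Put
\[
N_\omega:=\sum_{i=1}^na_i(\omega),\qquad K_i:=\frac1B\sum_{b=1}^Ba_i(\omega_b),\qquad N:=\sum_{i=1}^nK_i,\qquad v_i:=\frac{K_i}{N}.
\]
Thus $N$ is the average number of out-of-bag cohabitants per tree. We set $0/0:=0$. Finally, let $F:=F_Y(\cdot\mid x)$ and $F_i:=F_Y(\cdot\mid X_i)$, and let $w(t):=\sup_y\{F(y+t)-F(y)\}$.

\section{Assessing Prediction Uncertainty Out of Bag}
\label{sec:est}

\subsection{Estimating the Conditional Prediction Error Distribution}

The estimator of \citet{lu2021} is
\[
\hat F_E(e\mid x):=\sum_{i=1}^nv_i\one\left(Y_i-\oob\le e\right).
\]
We compare it both with $F_E$ and with the error distribution of the forest actually fitted,
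\[
G(e\mid x):=F(e+\hat\varphi(x)).
\]
Note that $F_E(e\mid x)=\EE\, G(e\mid x)$. Norms such as $\|\hat F_E-G\|_\infty$ are suprema over $e$ at the point $x$.

Theorem 1 of \citet{lu2021} states that their three-sample surrogate, with $B=\infty$, is consistent for $F_E$ in this norm under the following conditions.
\begin{enumerate}[label=(L\arabic*),itemsep=0pt]
\item $X$ is uniform on $[0,1]^p$.
\item Leaf sizes diverge and are $o(n)$, splits are balanced, and every coordinate has a probability of being split that is bounded away from zero.
\item $z\mapsto F_E(\cdot\mid z)$ is Lipschitz in the supremum norm, with a constant free of $n$.
\item Each $F_E(\cdot\mid z)$ is strictly increasing.
\item $\hat\varphi(X)-\varphi(X)\toProb0$ for some function $\varphi$.
\item The expected weight of a unit is $O(1/n)$, whether one conditions on its prediction being close to $\varphi(X_i)$ or on the opposite event.
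\end{enumerate}
The last two conditions imply that units with unstable predictions carry vanishing weight. For $\hat F_E$, that property reads
\begin{equation}
\label{eq:W}
\sum_{i=1}^nv_i\min\left\{1,\left|\oob-\varphi(X_i)\right|\right\}\toProb0.
\end{equation}

\subsection{Extensions}

\subsubsection*{Conditional Prediction Intervals}
Let $\hat Q^\alpha$ be the $\alpha$-quantile of $\hat F_E(\cdot\mid x)$. If $F$ is continuous, then $|G(\hat Q^\alpha\mid x)-\alpha|\le\|\hat F_E-G\|_\infty$. Given the fitted forest and $X=x$, the coverage of $\hat\varphi(x)+[\hat Q^{\alpha/2},\hat Q^{1-\alpha/2}]$ is therefore within $2\|\hat F_E-G\|_\infty$ of $1-\alpha$, for all $\alpha$ at once. Every bound below on this norm is also a conditional coverage guarantee.

\subsubsection*{A Recentered Estimator}
We also consider
\[
\check F_E(e\mid x):=\sum_{i=1}^nv_i\one\left(Y_i-\hat\varphi(x)\le e\right),
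\]
which is a shifted quantile regression forest with out-of-bag weights. It differs from $\hat F_E$ through the discrepancies
\[
\Delta_i:=\oob-\hat\varphi(x),\qquad\text{with tail weight}\quad\tau(t):=\sum_{i=1}^nv_i\one(|\Delta_i|>t).
\]

\section{Theoretical Results}
\label{sec:theory}

\subsection{Consistency}

All limits are as $n\to\infty$. In Theorem~\ref{th:main}, the algorithm, the covariate space, and the data distribution may change with $n$. We first ask that $x$ have out-of-bag cohabitants.

\begin{assumption}
\label{as:count}
$B\to\infty$ and $1/N=O_p(1)$.
\end{assumption}
\noindent The number of trees may grow arbitrarily slowly, and $N$ need not grow at all.

Next, the weights should favor units whose responses resemble the response at $x$.

\begin{assumption}
\label{as:local}
$F$ is continuous and does not depend on $n$, and $\beta:=\sum_iv_i\|F_i-F\|_\infty\toProb0$.
\end{assumption}
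\noindent This does not require the leaves to shrink along irrelevant coordinates.

The last assumption is used only to prove necessity.

\begin{assumption}
\label{as:moment}
$\sum_iv_is_i^2=O_p(1)$, where $s_i^2$ is the average of $T_b(X_i)^2$ over the trees for which unit $i$ is out of bag.
\end{assumption}
\noindent It holds, for example, when the responses are bounded and the trees predict leaf means.

Our criterion says that the weights are diffuse and that the predictions are locally stable:
\begin{gather}
\max_iv_i\toProb0,\tag{D}\label{eq:D}\\
\sum_{i=1}^nv_i\min\{1,|\Delta_i|\}\toProb0.\tag{S}\label{eq:S}
\end{gather}

\begin{theorem}
\label{th:main}
Suppose that Assumptions~\ref{as:count} and \ref{as:local} hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|\check F_E-G\|_\infty\toProb0$ if and only if \eqref{eq:D} holds.
\item If \eqref{eq:D} and \eqref{eq:S} hold, then $\|\hat F_E-G\|_\infty\toProb0$. Under Assumption~\ref{as:moment}, the converse is also true.
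\item If $\hat\varphi(x)-c_n\toProb0$ for some constants $c_n$, then (a) and (b) hold with $F_E$ in place of $G$.
\end{enumerate}
\end{theorem}

Since $v_i\le1/N$, condition \eqref{eq:D} is automatic when $N\toProb\infty$. Parts (a) and (b) do not require $\hat\varphi(x)$ to converge. Part (a) also provides a remedy when \eqref{eq:S} fails. Under smoothness and stability conditions of the kind used by Lu and Hardin, we obtain their conclusion for the original estimator.

\begin{corollary}
\label{cor:LH}
Fix a data distribution for which every $F_Y(\cdot\mid z)$ is continuous, and assume (L1), (L3), (L5), and \eqref{eq:W}. If Assumption~\ref{as:count} and \eqref{eq:D} hold and $\sum_iv_i\|X_i-x\|_1\toProb0$, then $\|\hat F_E-F_E\|_\infty\toProb0$.
\end{corollary}

\subsection{A Finite-Sample Bound}

Suppose that $\bar N:=\EE N>0$, and define
\[
V:=\EE\sum_{i=1}^nK_i^2,\qquad\neff:=\frac{\bar N^2}{V},\qquad r_n:=\sqrt{\frac{1+\log(\neff/\bar N)}{\neff}}.
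\]
Because $K_i\le1$, we always have $\neff\ge\bar N$ and $r_n\le\bar N^{-1/2}$. The effective sample size $\neff$ is much larger than $\bar N$ when different trees select different cohabitants.

\begin{theorem}
\label{th:finite}
The following hold for every data distribution, every algorithm, and every $B\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta_i=\eta(Z_i)$ takes values in a Euclidean space, $\EE[\eta_i\mid X_i]=0$, and $\EE[\|\eta_i\|^2\mid X_i]\le1$, then
\begin{equation}
\label{eq:var}
\EE\Big\|\sum_{i=1}^nK_i\eta_i\Big\|^2\le3q_0^{-2}\bar N^2r_n^2.
\end{equation}
\item Let $F$ be continuous, $L\ge1$ an integer, and $\delta\in(0,1)$. With probability at least $1-\delta$, either $N=0$ or
\[
\|\hat F_E-G\|_\infty\le\frac{2Lr_n}{q_0\sqrt\delta}\cdot\frac{\bar N}{N}+2^{-L}+\beta+\inf_{t>0}\{w(t)+\tau(t)\}.
\]
On the same event, the bound holds for $\check F_E$ without the last term.
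\end{enumerate}
\end{theorem}

If the weights did not depend on the responses, \eqref{eq:var} would hold with $1/\neff$ in place of $r_n^2$. Reusing the responses therefore costs at most the logarithm in $r_n$. Over our class of algorithms, this cost cannot be avoided.

\begin{proposition}
\label{prop:sharp}
Under the standard bootstrap, there are examples with $\bar N\ge1$ and $\neff/\bar N$ arbitrarily large in which the left side of \eqref{eq:var} is at least $\bar N^2r_n^2/2$. Moreover, Theorem~\ref{th:main} is false without the condition $1/N=O_p(1)$.
\end{proposition}

The next result shows that feature subsampling can make the weights diffuse even for bounded leaves, whatever the splitting criterion.

\begin{proposition}
\label{prop:mtry}
Let $X$ be uniform on $[0,1]^p$, let $1\le k\le n$, and fix $\zeta\in(0,1/2]$. Suppose that the trees use only in-bag units and split a node exactly when its volume exceeds $k/n$. Suppose that each split is along one of $d$ candidate coordinates, drawn afresh uniformly at random, and leaves a fraction at least $\zeta$ of the volume on each side. Then, for some $c=c(\zeta,q_0)>0$,
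\[
\neff\ge c\,k\min\left\{B,\ \exp(cp/d),\ (n/k)^c\right\}.
\]
If $B$, $p/d$, and $n/k$ diverge, then Assumption~\ref{as:count} and \eqref{eq:D} hold, even when $k$ is fixed.
\end{proposition}

\subsection{Regular Trees}

We now replace all conditions on the fitted forest by conditions on the data distribution and the algorithm. In this subsection, the distribution and the dimension $p$ are fixed, and $m(z):=\EE[Y\mid X=z]$.

\begin{assumption}
\label{as:dist}
$X$ has a density on $[0,1]^p$ that is bounded away from zero and infinity, and $\sup_z\EE[\exp(c_0|Y|)\mid X=z]<\infty$ for some $c_0>0$.
\end{assumption}

\begin{assumption}
\label{as:tree}
Each tree uses only its standard bootstrap sample, makes axis-parallel splits, and predicts the bootstrap mean of the responses in each leaf. There are constants $\rho,\pi_0,\zeta>0$ and a sequence $k=k_n$ such that the following hold, counting distinct in-bag units, whenever there are at least $n/2$ of them.
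\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every leaf contains between $k$ and $\rho k$ units, where $k/n\to0$ and $k/(\log\log n)^2\to\infty$.
\item Given the data, the bootstrap sample, and the splits above it, a split uses each coordinate with probability at least $\pi_0$.
\item Each child receives a fraction at least $\zeta$ of its parent's units.
\end{enumerate}
\end{assumption}
\noindent Parts (b) and (c) go back to \citet{meinshausen2006} and are also in (L2). They permit, for instance, maximizing the CART criterion over balanced cuts along a random coordinate. The same responses choose the splits and form the leaf means.

\begin{theorem}
\label{th:regular}
Suppose that Assumptions~\ref{as:dist} and \ref{as:tree} hold, and let $B=B_n\ge1$ be arbitrary. At every $x$ such that $F$ is continuous and $\|F_Y(\cdot\mid z)-F\|_\infty\to0$ as $z\to x$,
\[
\|\hat F_E-F_E\|_\infty+\|\hat F_E-G\|_\infty\toProb0.
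\]
If $F$ is Lipschitz and $|m(z)-m(x)|+\|F_Y(\cdot\mid z)-F\|_\infty\le\Lambda\|z-x\|_1$ for all $z$, then this sum is
\[
O_p\left(\frac{\log k+\log\log n}{\sqrt k}+\Big(\frac kn\Big)^{\gamma}\right),
\]
where $\gamma>0$ depends only on $\pi_0$, $\zeta$, and the density bounds.
\end{theorem}

Theorem~\ref{th:regular} assumes none of (L3)--(L6), each of which concerns the unknown behavior of the forest. In exchange, it assumes continuity and light tails of the response distribution, and it strengthens the leaf-size part of (L2). Some such strengthening is unavoidable. The weights $v_i$ pool cohabitants over all trees, so a few large leaves can outweigh all the others.

\begin{proposition}
\label{prop:counter}
There are a distribution on $[0,1]^2\times\mathbb R$ and a bootstrap forest with the following properties. The distribution meets all requirements of Theorem~\ref{th:regular}. Conditions (L1)--(L5) hold, the constraints on node counts in (L2) holding for all trees with probability tending to one. At every $x$, conditions \eqref{eq:W}, \eqref{eq:D}, and \eqref{eq:S} hold, but $\|\hat F_E-F_E\|_\infty$ converges in probability to a positive constant.
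\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

Sample splitting is not needed to estimate the conditional prediction error distribution of a random forest. Once the weights are local, consistency of the out-of-bag estimator is decided by the observable quantities in \eqref{eq:D} and \eqref{eq:S}. For regular trees with comparable leaves, consistency follows from assumptions on the data and the algorithm alone.

Theorems~\ref{th:main} and \ref{th:finite} apply to unmodified CART forests with a fixed node size, but we have not determined for which distributions such forests satisfy their hypotheses. We also do not claim that the rate or the leaf-size threshold in Theorem~\ref{th:regular} is optimal.

\appendix

\section{Proofs of Theorems \ref{th:main} and \ref{th:finite} and Corollary \ref{cor:LH}}
\label{ap:main}

Throughout the appendices, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences. Let $\kappa_i:=\EE_\omega a_i(\omega)$. When the tree predictions are bounded, let $\mu_i:=\EE_\omega[T_\omega(X_i)\mid O_i=1]$. These are the infinite-forest versions of $K_i$ and $\oob$.

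For every $t>0$,
\[
\check F_E(e-t\mid x)-\tau(t)\le\hat F_E(e\mid x)\le\check F_E(e+t\mid x)+\tau(t),
\]
and therefore
\begin{equation}
\label{eq:sandwich}
\|\hat F_E-G\|_\infty\le\|\check F_E-G\|_\infty+w(t)+\tau(t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\psi$ and $\psi_i$ be the characteristic functions of $F$ and $F_i$. Fix $t\in\mathbb R$. Uniform convergence of distribution functions implies weak convergence. So for each $\epsilon>0$ there is a $C_\epsilon$ with $|\psi_i(t)-\psi(t)|\le\epsilon+C_\epsilon\|F_i-F\|_\infty$. Assumption~\ref{as:local} then gives
\begin{equation}
\label{eq:cflocal}
\sum_iv_i|\psi_i(t)-\psi(t)|\toProb0.
\end{equation}

\subsection*{Sufficiency}
Assume \eqref{eq:D}. Apply Lemma~\ref{lem:factor} to the algorithm that has the same leaves but always predicts zero. With \eqref{eq:cflocal}, it gives $\sum_iv_i\ee^{\ii tY_i}\toProb\psi(t)$ for every $t$.

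Integrating the absolute difference against a Gaussian density in $t$, we see that every subsequence has a further subsequence along which, almost surely, convergence holds for almost every $t$. This suffices for L\'evy's continuity theorem. Since $F$ is continuous, P\'olya's theorem yields
\[
\|\check F_E-G\|_\infty=\sup_y\Big|\sum_iv_i\one(Y_i\le y)-F(y)\Big|\toProb0.
\]
If \eqref{eq:S} also holds, then $\tau(t)\toProb0$ for every $t>0$. Since $w(t)\to0$ as $t\to0$, \eqref{eq:sandwich} gives $\|\hat F_E-G\|_\infty\toProb0$.

\subsection*{Necessity}
Both estimators have a jump of size at least $\max_iv_i$, while $G$ is continuous. Consistency of either one therefore implies \eqref{eq:D}.

Now suppose that $\|\hat F_E-G\|_\infty\toProb0$ and that Assumption~\ref{as:moment} holds. Clipping the tree predictions to $[-A,A]$ changes $\oob$ by at most $s_i^2/A$. It thus changes the sum in Lemma~\ref{lem:factor} by at most $2|t|\sum_iv_is_i^2/A$. Letting $A\to\infty$ after $n\to\infty$, we see that the conclusion of that lemma holds without clipping. Multiplying it by $\ee^{\ii t\hat\varphi(x)}$ and using \eqref{eq:cflocal}, we obtain
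\[
\sum_iv_i\ee^{\ii t(Y_i-\Delta_i)}=\psi(t)\sum_iv_i\ee^{-\ii t\Delta_i}+o_p(1).
\]
The left side is the characteristic function of $y\mapsto\hat F_E(y-\hat\varphi(x)\mid x)$, so it tends to $\psi(t)$ in probability. Choose $t_0>0$ such that $\psi$ has no zero in $[0,t_0]$. Then $\sum_iv_i(1-\cos t\Delta_i)\toProb0$ for each $t$ in this interval. Averaging over $t$, by bounded convergence,
\[
\sum_iv_i\left(1-\operatorname{sinc}(t_0\Delta_i)\right)\toProb0,
\]
where $\operatorname{sinc}u=(\sin u)/u$ and $\operatorname{sinc}0=1$. The function $1-\operatorname{sinc}$ is nonnegative and bounded away from zero outside any neighborhood of the origin. This proves \eqref{eq:S}.

\subsection*{Changing the Target}
Under the hypothesis of (c), uniform continuity of $F$ gives $\EE\|G-F(\cdot+c_n)\|_\infty\to0$. Since $F_E=\EE G$, it follows that $\|G-F_E\|_\infty\toProb0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LH}]
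Let $Y':=Y-\varphi(X)$, which has conditional distribution function $F'(e\mid z)=F_Y(e+\varphi(z)\mid z)$. By (L5), uniform continuity of each $F_Y(\cdot\mid z)$, and bounded convergence,
\[
\int\|F_E(\cdot\mid z)-F'(\cdot\mid z)\|_\infty\,dz\to0.
\]
By (L3), $F_E$ then converges uniformly in $(e,z)$. The limit is a version of $F'$ that is Lipschitz in $z$ and continuous in $e$. With this version, Assumption~\ref{as:local} holds for the responses $Y_i'$.

The trees are functions of $\omega$, the covariates, and the in-bag $Y_i'$. So Theorem~\ref{th:main}(a) shows that $\sum_iv_i\one(Y_i'\le\cdot)$ converges to $F'(\cdot\mid x)$ uniformly, in probability. The argument for \eqref{eq:sandwich}, with $\oob-\varphi(X_i)$ in place of $\Delta_i$, and \eqref{eq:W} show that $\hat F_E(\cdot\mid x)$ has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
(a) Let $S_\omega:=\sum_ia_i(\omega)\eta_i$. Given $\omega$, the covariates, and the in-bag responses, its terms are independent and centered. Hence $\EE\|S_\omega\|^2\le\bar N$. The trees are i.i.d.\ given the data, so
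\[
\EE\Big\|\sum_iK_i\eta_i\Big\|^2\le\EE\Big\|\sum_i\kappa_i\eta_i\Big\|^2+\frac{\bar N}{B}.
\]
We have $\bar N/B\le V$ because $K_i^2\ge K_i/B$. Also, $V_\infty:=\EE\sum_i\kappa_i^2\le V\le\bar N$. Jensen's inequality for the measure with weights $\kappa_i^2/V_\infty$ gives
\begin{equation}
\label{eq:jensen}
\EE\sum_i\kappa_i^2\Big(1+\log\frac1{\kappa_i}\Big)\le V_\infty\Big(1+\log\frac{\bar N}{V_\infty}\Big)\le V\Big(1+\log\frac{\bar N}{V}\Big)=\bar N^2r_n^2.
\end{equation}
Lemma~\ref{lem:core}, with $t=0$, $\delta=1$, and predictions set to zero, now proves \eqref{eq:var}.

(b) Choose $y_l$ with $F(y_l)=l2^{-L}$ for $0<l<2^L$. For $j=1,\dots,L$, the points $y_l$ with $l$ divisible by $2^{L-j}$ cut $\mathbb R$ into $2^j$ right-closed intervals. Let $\eta_i^{(j)}$ be the vector of indicators that $Y_i$ lies in these intervals, centered given $X_i$. It satisfies the conditions of (a).

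Each half-line $(-\infty,y_l]$ is a disjoint union of at most one interval from each level $j$. Hence, when $N>0$, monotonicity gives
\[
\|\check F_E-G\|_\infty\le\frac1N\sum_{j=1}^L\Big\|\sum_iK_i\eta_i^{(j)}\Big\|+\beta+2^{-L}.
\]
By (a), the sum over $j$ has $L^2$ norm at most $2L\bar Nr_n/q_0$. Chebyshev's inequality and \eqref{eq:sandwich} finish the proof.
\end{proof}

It remains to prove Lemmas~\ref{lem:core} and \ref{lem:factor}. We begin with two general inequalities.

\begin{lemma}
\label{lem:div}
Let $U_1,\dots,U_n$ be independent. Let $u_1,\dots,u_n$ be square-integrable, real or complex vector-valued functions of them, with $\EE[u_i\mid U_{-i}]=0$. For $j\ne i$, let $u_{ij}$ be square-integrable and not depend on $U_j$. Then
\[
\EE\Big\|\sum_iu_i\Big\|^2\le\sum_i\EE\|u_i\|^2+\sum_{i\ne j}\EE\|u_i-u_{ij}\|^2.
\]
\end{lemma}

\begin{proof}
The operators $D_ju:=u-\EE[u\mid U_{-j}]$ are commuting orthogonal projections, and $D_iu_i=u_i$. So for $i\ne j$,
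\[
|\EE\langle u_i,u_j\rangle|=|\EE\langle D_ju_i,D_iu_j\rangle|\le\tfrac12\EE\|D_ju_i\|^2+\tfrac12\EE\|D_iu_j\|^2.
\]
Sum over $i\ne j$ and use $D_ju_i=D_j(u_i-u_{ij})$.
\end{proof}

\begin{lemma}
\label{lem:level}
Let $f(\omega)\in[0,1]$ and $\bar f:=\EE_\omega[f\mid O_i=1]$. Then
\[
\sum_{j\ne i}\left(\EE_\omega[f\mid O_i=O_j=1]-\bar f\right)^2\le q_0^{-2}\bar f^{\,2}\log(1/\bar f).
\]
\end{lemma}

\begin{proof}
Both sides vanish if $\bar f=0$, so assume $\bar f>0$. Write $\EE'$ for expectation given $O_i=1$. Let $q':=\EE'O_j\ge q_0$ and $g_j:=\EE'[f\,(O_j-q')]/\bar f$.

Given $O_i=1$, the counts $(W_j)_{j\ne i}$ arise from sampling with or without replacement, so they are negatively associated \citep{joagdev1983}. In particular, the expectation of a product of nonnegative nonincreasing functions of distinct $W_j$ is at most the product of the expectations. For $t_j\ge0$, Jensen's inequality and Hoeffding's lemma therefore give
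\[
\sum_jt_jg_j\le\log\EE'\Big[\frac f{\bar f}\exp\Big(\sum_jt_j(O_j-q')\Big)\Big]\le\log\frac1{\bar f}+\frac18\sum_jt_j^2.
\]
Taking $t_j=4\max\{g_j,0\}$ yields $2\sum_{g_j>0}g_j^2\le\log(1/\bar f)$. The same argument with nondecreasing functions and $t_j=4\min\{g_j,0\}$ bounds the negative $g_j$. The $j$th difference in the statement equals $\bar fg_j/q'$, which proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:core}
Let $\eta_i$ be as in Theorem~\ref{th:finite}(a), possibly complex, and suppose that $|T_\omega|\le A$. For $t\in\mathbb R$ and $\delta\in(0,1]$,
\[
\EE\Big\|\sum_i(\kappa_i\wedge\delta)\ee^{-\ii t\mu_i}\eta_i\Big\|^2\le2q_0^{-2}(1+t^2A^2)\,\EE\sum_i(\kappa_i\wedge\delta)^2\Big(1+\log\frac1{\kappa_i}\Big).
\]
\end{lemma}

\begin{proof}
Condition on the covariates, and define
\[
\kappa_{ij}:=q\,\EE_\omega[a_i\mid O_i=O_j=1],\qquad\mu_{ij}:=\EE_\omega[T_\omega(X_i)\mid O_i=O_j=1].
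\]
Then $\kappa_i$ and $\mu_i$ do not depend on $Y_i$, while $\kappa_{ij}$ and $\mu_{ij}$ depend on neither $Y_i$ nor $Y_j$. Lemma~\ref{lem:level}, applied to $a_i$ and to $(T_\omega(X_i)+A)/(2A)$, gives
\begin{equation}
\label{eq:influence}
\sum_{j\ne i}(\kappa_i-\kappa_{ij})^2\le q_0^{-2}\kappa_i^2\log\frac1{\kappa_i},\qquad\sum_{j\ne i}(\mu_i-\mu_{ij})^2\le q_0^{-2}A^2.
\end{equation}

Put $c_i:=(\kappa_i\wedge\delta)\ee^{-\ii t\mu_i}$ and $c_{ij}:=(\kappa_{ij}\wedge\delta)\ee^{-\ii t\mu_{ij}}$. Both vanish if $\kappa_i=0$. Otherwise,
\[
|\kappa_i\wedge\delta-\kappa_{ij}\wedge\delta|\le\frac{\kappa_i\wedge\delta}{\kappa_i}|\kappa_i-\kappa_{ij}|,
\]
so \eqref{eq:influence} implies
\[
\sum_{j\ne i}|c_i-c_{ij}|^2\le2q_0^{-2}(\kappa_i\wedge\delta)^2\Big(\log\frac1{\kappa_i}+t^2A^2\Big).
\]
Apply Lemma~\ref{lem:div} to the responses, with $u_i=c_i\eta_i$ and $u_{ij}=c_{ij}\eta_i$. Since $c_i$ and $c_{ij}$ do not depend on $Y_i$, the factor $\|\eta_i\|^2$ integrates to at most one.
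\end{proof}

\begin{lemma}
\label{lem:factor}
Suppose that Assumption~\ref{as:count} and \eqref{eq:D} hold and that $|T_\omega|\le A$ for a constant $A$. Then, for every $t\in\mathbb R$,
\[
\sum_iv_i\,\ee^{-\ii t\oob}\left(\ee^{\ii tY_i}-\psi_i(t)\right)\toProb0.
\]
\end{lemma}

\begin{proof}
Let $\eta_i:=\ee^{\ii tY_i}-\psi_i(t)$. It is conditionally centered, has conditional second moment at most one, and satisfies $|\eta_i|\le2$. Fix $\epsilon>0$ and $M\ge1$.

\subsection*{Passing to Infinite-Forest Predictions}
Condition on the data and on one $\omega_b$. Apply Hoeffding's inequality to the sums over $b'\ne b$ of $O_i(\omega_{b'})$ and of $O_i(\omega_{b'})(T_{b'}(X_i)-\mu_i)$. It shows that $|\oob-\mu_i|>\epsilon$ with conditional probability at most $C\ee^{-cB}$. Since $v_i\le\sum_ba_i(\omega_b)/N_b$,
\[
\EE\sum_iv_i\one\left(|\oob-\mu_i|>\epsilon\right)\le CB\ee^{-cB}\to0.
\]
As $\epsilon$ is arbitrary, it suffices to show that $(NB)^{-1}\sum_bS_b\toProb0$, where now
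\[
S_\omega:=\sum_ia_i(\omega)\ee^{-\ii t\mu_i}\eta_i.
\]

\subsection*{Bounding the Contribution of Large Leaves}
Expanding the exponential and using independent copies $\omega_1',\omega_2',\dots$ of $\omega$, we can write
\[
S_\omega=\sum_{r\ge0}\frac{(-\ii t)^r}{r!\,q^r}\,\EE_{\omega_1',\dots,\omega_r'}\sum_ia_i(\omega)\eta_i\prod_{l=1}^rO_i(\omega_l')T_{\omega_l'}(X_i).
\]
Fix $\omega,\omega_1',\dots,\omega_r'$, the covariates, and all responses that are in bag for at least one of these $r+1$ trees. The inner sum then consists of at most $N_\omega$ independent centered terms, each bounded by $2A^r$. Its fourth absolute moment is at most $48A^{4r}N_\omega^2$.

Let $\mathcal F$ be generated by $\omega$, the covariates, and the in-bag responses of $\omega$. Minkowski's inequality gives
\[
\EE\left[|S_\omega|^4\mid\mathcal F\right]\le48\,\ee^{4|t|A/q}N_\omega^2.
\]
Since $|S_\omega|\le\epsilon N_\omega+|S_\omega|^4/(\epsilon N_\omega)^3$ whenever $N_\omega>0$, we obtain
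\begin{equation}
\label{eq:large}
\frac1B\sum_{b:N_b>M}|S_b|\le\epsilon N+\Xi,\qquad\text{where }\Xi\ge0\text{ and }\EE\,\Xi\le\frac{C}{\epsilon^3M}.
\end{equation}
Here $C$ depends only on $t$, $A$, and $q_0$.

\subsection*{Bounding the Contribution of Small Leaves}
Let $a_i':=a_i\one(N_\omega\le M)$, and define $K_i'$ and $\kappa_i'$ accordingly. These indicators vanish unless $O_i=1$ and do not depend on out-of-bag responses. That is all the proof of Lemma~\ref{lem:core} uses about the $a_i$. Since $\sum_i\kappa_i'\le M$, that lemma gives
\begin{equation}
\label{eq:small}
\EE\Big|\sum_i(\kappa_i'\wedge\delta)\ee^{-\ii t\mu_i}\eta_i\Big|^2\le CM\delta\Big(1+\log\frac1\delta\Big)\qquad\text{for all }\delta\in(0,1].
\end{equation}
Let $\Sigma:=B^{-1}\sum_{b:N_b\le M}S_b$, so that $|\Sigma|\le2M$. By independence of the trees given the data,
\[
\EE\Big|\Sigma-\sum_i\kappa_i'\ee^{-\ii t\mu_i}\eta_i\Big|^2\le\frac{4M^2}B,\qquad\EE\sum_i(K_i'-\kappa_i')^2\le\frac MB.
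\]
On $\{N\le2M/\epsilon\}$, condition \eqref{eq:D} gives $\max_i\kappa_i'\le N\max_iv_i+o_p(1)=o_p(1)$. On this event, the truncation in \eqref{eq:small} is therefore inactive, apart from a set of vanishing probability. Since $\delta$ is arbitrary, $\Sigma\,\one(N\le2M/\epsilon)\toProb0$. On the complementary event, $|\Sigma|\le\epsilon N$.

Combining this with \eqref{eq:large},
\[
\Big|\frac1{NB}\sum_bS_b\Big|\le2\epsilon+\frac{\Xi+o_p(1)}{N}.
\]
Because $1/N=O_p(1)$, the lemma follows on letting $n\to\infty$, then $M\to\infty$, and then $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem \ref{th:regular}}
\label{ap:regular}

Write $|R|$ for volume and $\diam R$ for $\ell_1$ diameter. Let $\varepsilon_i:=Y_i-m(X_i)$ and $\lambda:=\log(k\log n)$, so that $\lambda^2/k\to0$. All statements are for large $n$.

Call a bootstrap sample \emph{typical} if it has between $n/2$ and $3n/4$ distinct units. By the bounded differences inequality, this fails with probability at most $\ee^{-cn}$. Call a leaf $R$ \emph{good} if its bootstrap sample is typical,
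\[
\frac{k}{C_*n}\le|R|\le\frac{C_*k}{n},\qquad\text{and}\qquad\left|\frac{\sum_jW_j\varepsilon_j\one(X_j\in R)}{\sum_jW_j\one(X_j\in R)}\right|\le\frac{C_*\lambda}{\sqrt k}.
\]
Otherwise call it \emph{bad}. Lemmas~\ref{lem:good} and \ref{lem:diam} below supply the constant $C_*$, a set $\mathcal H$, the exponent $\gamma$, and an event $\mathcal A$.

\begin{proof}[Proof of Theorem \ref{th:regular}]
Put $h:=(k/n)^\gamma+k^{-1/2}$ and
\[
H_\omega(z):=\diam R_\omega(z)+(\log n)\,\one(R_\omega(z)\text{ is bad}).
\]
The two lemmas give $\EE H_\omega(x)\le Ch^2$. Let $\bar H_i$ be the average of $H_b(X_i)$ over the trees for which unit $i$ is out of bag, and let $\xi_i:=\min\{1,\|X_i-x\|_1+\bar H_i\}$.

\subsection*{Counting Cohabitants}
Given $\omega$ and the in-bag units, $N_\omega$ is binomial with success probability comparable to $|R_\omega(x)|$. Lemma~\ref{lem:good} thus gives $\bar N\le Ck$ and $\Pr(N_\omega<ck)\to0$. By Markov's inequality, with probability tending to one at least half of the trees have $N_b\ge ck$. Hence $k/N=O_p(1)$.

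\subsection*{Bounding the Weight of Poorly Predicted Cohabitants}
We claim that
\begin{equation}
\label{eq:claim}
\EE\Big[\one_{\mathcal A}\sum_iK_i\xi_i\Big]\le Ckh^2.
\end{equation}
By symmetry among the trees, we may replace $K_i$ by $a_i(\omega_1)$. The event that $R_1(x)$ is bad contributes at most $C\le Ckh^2$, by Lemma~\ref{lem:good}.

If $R_1(x)$ is good and $a_i(\omega_1)=1$, then $X_i\in\mathcal H$ and $\|X_i-x\|_1\le H_1(X_i)=\diam R_1(x)$. Averaging over the other trees, with the data and $\omega_1$ fixed, bounds the mean of $\xi_i$ by
\[
2\diam R_1(x)+q^{-1}\EE_\omega\diam R_\omega(X_i)+(\log n)\Pr\nolimits_\omega\left(R_\omega(X_i)\text{ is bad}\mid O_i=1\right).
\]
The first term contributes at most $Ck\,\EE\diam R_1(x)\le Ckh^2$, because a good leaf has volume at most $C_*k/n$. On $\mathcal A$, the second term is at most $Ch^2$, so it contributes at most $C\bar Nh^2$. For the third, note that the tree is independent of $X_i$ given $O_i=1$. Its contribution is therefore at most
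\[
\frac{n\log n}{q}\Pr(X\in\mathcal H)\sup_z\Pr(R_\omega(z)\text{ is bad})\le Ck(\log n)^{p+1}(k\log n)^{-p-1}\le C.
\]
This proves \eqref{eq:claim}, and hence $\sum_iv_i\xi_i=O_p(h^2)$.

\subsection*{Conclusion}
By Assumption~\ref{as:dist}, the conditional response distributions are uniformly integrable. So $m$ is bounded and is continuous at $x$. For every $\epsilon>0$, there is then a $\Lambda$ such that
\[
|m(z)-m(x)|+\|F_Y(\cdot\mid z)-F\|_\infty\le\epsilon+\Lambda\|z-x\|_1\qquad\text{for all }z.
\]
In the Lipschitz case we take $\epsilon=0$. It follows that $\beta\le\epsilon+O_p(h^2)$.

On $\mathcal A$, every tree prediction is at most $C\log n$ in absolute value. Treating good and bad leaves separately, we find a constant $C_\Lambda$ such that, on $\mathcal A$,
\[
|T_\omega(z)-m(x)|\le\epsilon+C_*\lambda/\sqrt k+C_\Lambda\left(\|z-x\|_1+H_\omega(z)\right).
\]
Let $t:=\epsilon+C_*\lambda/\sqrt k+C_\Lambda h$. By Markov's inequality, $|\hat\varphi(x)-m(x)|\le t$ outside an event of probability $O(h)$. On $\mathcal A$, we also have $|\oob-m(x)|\le t$ for every weighted unit with $\xi_i\le h$. Thus $\tau(2t)=O_p(h)$.

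Theorem~\ref{th:finite}(b), with $L=\lceil\log_2k\rceil$ and $\bar Nr_n\le\bar N^{1/2}$, now gives
\[
\|\hat F_E-G\|_\infty\le\epsilon+w(2t)+O_p\left(\lambda/\sqrt k+h\right).
\]
Comparing $G$ and $F_E=\EE G$ with $F(\cdot+m(x))$ shows that $\|G-F_E\|_\infty\le2w(t)+O(h)$ with probability tending to one. Letting $\epsilon\to0$ proves consistency. Taking $\epsilon=0$ and $w(t)\le Ct$ proves the rate.
\end{proof}

\begin{lemma}
\label{lem:good}
The constant $C_*$ can be chosen so that, for every $z\in[0,1]^p$,
\[
\EE\left[(1+n|R_\omega(z)|)\,\one(R_\omega(z)\text{ is bad})\right]\le(k\log n)^{-p-1}.
\]
Every good leaf containing $x$ lies in a nonrandom set $\mathcal H$ with $\Pr(X\in\mathcal H)\le C(k/n)(\log n)^p$.
\end{lemma}

\begin{proof}
For $1\le u\le n$, we construct two nonrandom families of at most $C(\log n)^p$ boxes in $[0,1]^p$.

Take a rectangle that contains $z$ and has volume at most $u/n$. Increase its side lengths, keeping them at most one, until their product is $u/n$. Round them up to powers of two, and use the results as half-widths of a box centered at $z$, intersected with $[0,1]^p$. This \emph{outer} box contains the rectangle and has volume at most $4^pu/n$.

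Now take a rectangle that contains $z$ and has volume at least $u/n$. Decrease its side lengths until their product is $u/n$, halve them, and round down to powers of two. The rectangle contains one of the $2^p$ open \emph{inner} boxes that have these sides and a corner at $z$. Each has volume at least $4^{-p}u/n$. In both constructions, the rounded lengths lie in $[1/(4n),1]$, which gives the bound on the number of boxes. We let $\mathcal H$ be the union of the outer boxes for $z=x$ and $u=C_*k$.

Condition on typical counts $W$. The covariates of the distinct in-bag units are then i.i.d. A leaf contains between $k$ and $\rho k$ of them. So Chernoff's bound and a union bound over boxes give, for a large constant $C_1$,
\begin{equation}
\label{eq:voltail}
\begin{aligned}
\Pr(n|R_\omega(z)|\ge u\mid W)&\le C(\log n)^p\ee^{-cu}\qquad(u\ge C_1k),\\
\Pr(n|R_\omega(z)|\le k/C_1\mid W)&\le C(\log n)^p\ee^{-ck}.
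\end{aligned}
\end{equation}
In particular, $\EE(1+n|R_\omega(z)|)^2\le Ck^2$.

Now remove the conditioning. Fix an outer box for $u=C_1k$, and put $s:=C_2\lambda$. With probability at least $1-\ee^{-ck}$, the box contains at most $Ck$ training units. The counts $W_j$ are independent of the covariates, and $\EE\,\ee^{W_j}\le\ee^{\ee-1}$. So, outside a further event of probability $Ck\ee^{-s}$, all these units have $W_j\le s$.

Given such covariates and counts, rectangles cut out at most $(Ck)^{2p}$ nonempty subsets of these units. In a subset with at least $k$ in-bag units, the normalized counts are at most $s/k$ and sum to one. Bernstein's inequality then bounds the weighted mean of the $\varepsilon_j$ in absolute value by $C(s/\sqrt k+s^2/k)$, with probability at least $1-2\ee^{-s}$. Together with \eqref{eq:voltail}, this shows that, for $C_*$ large enough in terms of $C_1$ and $C_2$,
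\[
\Pr(R_\omega(z)\text{ is bad})\le C(\log n)^pk^{2p}\left(\ee^{-C_2\lambda}+\ee^{-ck}\right)+\ee^{-cn}.
\]
By the choice of $C_2$, this can be made smaller than any fixed power of $1/(k\log n)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The last lemma is a quantitative form of Lemma 2 of \citet{meinshausen2006}; see also \citet{wager2018}.

\begin{lemma}
\label{lem:diam}
There are $\gamma\in(0,1/2]$ and an event $\mathcal A$, determined by the data, with $\Pr(\mathcal A^c)=O(n^{-2})$, on which $\max_i|Y_i|\le C\log n$ and $\sup_z\EE_\omega\diam R_\omega(z)\le C(k/n)^{2\gamma}$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the event that the bootstrap sample is typical and that, for every rectangle, the fraction of distinct in-bag units in it is within $n^{-1/3}$ of its probability. The Vapnik--Chervonenkis inequality gives $\Pr(\mathcal V^c)\le n^{-3}$. Let $\mathcal A$ be the event that $\Pr_\omega(\mathcal V^c)\le1/n$ and $\max_i|Y_i|\le C\log n$. By Markov's inequality and Assumption~\ref{as:dist}, $\Pr(\mathcal A^c)=O(n^{-2})$.

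Fix data and a bootstrap sample in $\mathcal V$. A node at depth $j$ holds a fraction at least $\zeta^j$ of the in-bag units. As long as $\zeta^j\ge(k/n)^{1/4}$, it holds more than $\rho k$ units and must be split. Since $(k/n)^{1/4}\gg n^{-1/3}$, each child then has at least $\zeta/2$ of the node's probability. It therefore has a fraction at least $\zeta'>0$ of the node's volume, where $\zeta'$ depends only on $\zeta$ and the density bounds.

At each such step, the conditional expectation of each side length of the node containing $z$ is multiplied by at most $1-\pi_0\zeta'$. There are at least $\log(n/k)/(4\log(1/\zeta))$ such steps, which gives the bound $C(k/n)^{2\gamma}$ for some $\gamma\in(0,1/2]$. On $\mathcal A$, the bootstrap samples outside $\mathcal V$ add at most $p/n$.
\end{proof}

\section{Proofs of Propositions \ref{prop:sharp}--\ref{prop:counter}}
\label{ap:props}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
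Let $X$ be uniform on $[0,1]$, let $Y$ be an independent standard normal variable, and let $\eta_i:=\operatorname{sign}(Y_i)$. Fix $g$ disjoint groups of $\ell\ge2$ indices. The leaf of $x$ consists of $x$ and those $X_i$ for which $i$ is the only out-of-bag member of its group $I$ and $\prod_{j\in I\setminus\{i\}}\eta_j=1$. All predictions are zero.

Let $\kappa$ be the probability that a given index is the only out-of-bag member of its group. Then
\[
\sum_{i\in I}\kappa_i\eta_i=\frac\kappa2\Big(\sum_{i\in I}\eta_i+\ell\prod_{j\in I}\eta_j\Big).
\]
By Jensen's inequality, the left side of \eqref{eq:var} is at least $g\kappa^2\ell(\ell+1)/4$. Also, $\bar N=g\ell\kappa/2$, and $V\to g\ell\kappa^2/2$ as $B\to\infty$. In that limit,
\[
\neff/\bar N\to1/\kappa,\qquad\bar N^2r_n^2\to\tfrac12g\ell\kappa^2\left(1+\log(1/\kappa)\right).
\]
As $n\to\infty$, we have $\kappa\to\ee^{-1}(1-\ee^{-1})^{\ell-1}$, so eventually $1+\log(1/\kappa)<\ell+1$. Choosing $\ell$, $g$, $n$, and $B$ large, in this order, proves the first claim.

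For the second, take $g=1$, let $\ell\to\infty$ slowly, and let $B$ grow fast enough that $\max_i|K_i-\kappa_i|/\kappa\toProb0$. The weights are then asymptotically uniform on $\{i\in I:\eta_i=\prod_{j\in I}\eta_j\}$, a set whose size diverges in probability. So Assumption~\ref{as:local}, \eqref{eq:D}, and \eqref{eq:S} hold. But all responses in this set have the same sign, and hence $|\hat F_E(0\mid x)-G(0\mid x)|=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mtry}]
Every leaf has volume in $(\zeta k/n,k/n]$, so $q\zeta k\le\bar N\le k$. Let $R$ and $R'$ be the leaves of $x$ in two trees grown independently on the same data. A unit that is out of bag for both trees is independent of both. Hence
\[
V\le V_\infty+\frac{\bar N}B\le n\,\EE|R\cap R'|+\frac kB\le k\,\EE\frac{|R\cap R'|}{|R|}+\frac kB.
\]
Let $r:=\lfloor c_1\min\{p/d,\log(n/k)\}\rfloor$ for a small $c_1=c_1(\zeta)$. The bound on $\neff$ follows if we show that the last expectation is at most $\ee^{-cr}$. We may assume $r\ge1$.

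Condition on the data and on $R$. For a node of the second tree that contains $x$, let $s_j$ be the ratio of its $j$th side length to that of $R$, and let $\Pi:=\prod_j\min\{1,s_j\}$. Along the path to $x$, $\Pi$ is nonincreasing, and its final value bounds $|R\cap R'|/|R|$.

Consider the first node on this path with volume at most $\zeta^{-r}k/n$. This threshold is at most one when $c_1$ is small. At that node $\prod_js_j\le\zeta^{-r-1}$, and at least $r$ more splits follow. If $\Pi\le\ee^{-r}$ there, we are done. Otherwise $\prod_j\max\{1,s_j\}\le\ee^r\zeta^{-r-1}$, so at most $Cr$ coordinates have $s_j>(1-\zeta)^{-1/2}$. Each later candidate set avoids these coordinates with probability at least $1-Crd/p\ge1/2$. A split on any other coordinate multiplies $\Pi$ by at most $(1-\zeta)^{1/2}$. This gives the bound $\ee^{-cr}$.

Now let $B$, $p/d$, and $n/k$ diverge, so that $r_n\to0$. Apply Lemma~\ref{lem:div} to the variables $Z_i$, with
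\[
u_i:=\kappa_i-\EE[\kappa_i\mid Z_{-i}],\qquad u_{ij}:=\kappa_{ij}-\EE[\kappa_{ij}\mid Z_{-i}].
\]
By \eqref{eq:influence} and \eqref{eq:jensen}, $\EE(\sum_iu_i)^2\le q_0^{-2}\bar N^2r_n^2=o(k^2)$. Moreover,
\[
\EE[\kappa_i\mid Z_{-i}]=\EE_\omega\left[O_i\,|R_\omega(x)|\right]\ge\frac{q\zeta k}n,\qquad\EE\Big(N-\sum_i\kappa_i\Big)^2\le\frac{\EE N_\omega^2}{B}\le\frac{2k^2}B.
\]
So $N\ge q\zeta k-o_p(k)$, which gives Assumption~\ref{as:count}. Finally, $\sum_iv_i^2=O_p(V/k^2)=o_p(1)$, which gives \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $X$ be uniform on $[0,1]^2$, and let $Y\sim\mathcal N(0,(1+z_1)^2)$ given $X=z$. Take $B=n$ and $D:=\lceil\log\log n\rceil$. Each split chooses its coordinate by a fair coin and its location uniformly in the middle third of the side, independently of the data and the bootstrap sample. A node at depth $D$ is a leaf if all splits above it used the second coordinate. We call such a leaf a strip. All other branches are grown to depth $5D$. Trees predict bootstrap leaf means, and zero in empty leaves.

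Every node has area at least $3^{-5D}\ge(\log n)^{-6}$ for large $n$, and the forest has at most $n2^{5D+1}$ nodes. Exponential tail bounds and a union bound give the following for each fixed $y$, with probability tending to one:
\begin{itemize}[itemsep=0pt]
\item all bootstrap samples are typical, and all counts $W_j$ are at most $3\log n$;
\item in every node, the numbers of in-bag units, of out-of-bag units, and of out-of-bag units with response at most $y$ are within $n^{2/3}$ of their means given the partitions and counts;
\item all leaf means are at most $n^{-1/3}$ in absolute value.
\end{itemize}
This gives (L2), (L5) with $\varphi=0$, \eqref{eq:W}, and \eqref{eq:S}. It also gives $N\toProb\infty$, and hence \eqref{eq:D}.

Let $\Phi$ be the standard normal distribution function. Then
\[
F_E(e\mid z)=\EE\,\Phi\Big(\frac{e+\hat\varphi(z)}{1+z_1}\Big),
\]
which is strictly increasing in $e$, as (L4) requires. A tree separates $z$ from $z'$ with probability at most $5D\,3^{5D+1}\|z-z'\|_1$. Given the partition, covariates, and counts, a leaf mean is a centered Gaussian variable with variance at most $4$. Given the partition alone, this variance is at most $(\log n)^C/n$ with probability $1-O(1/n)$. Hence
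\[
\EE|\hat\varphi(z)-\hat\varphi(z')|\le Cn^{-1/2}(\log n)^C\|z-z'\|_1.
\]
Since $(a,\sigma)\mapsto\Phi(a/\sigma)$ is Lipschitz on $\mathbb R\times[1,2]$, (L3) follows.

Fix $x$. It lies in a strip in a fraction $(1+o_p(1))2^{-D}$ of the trees. Strips have area at least $3^{-D}$, whereas all other leaves have area at most $(2/3)^{5D}=o(6^{-D})$. The strips therefore carry weight $1-o_p(1)$. They span the whole range of the first coordinate, so
\[
\hat F_E(e\mid x)\toProb\int_0^1\Phi\Big(\frac e{1+u}\Big)\,du,\qquad\text{while}\qquad F_E(e\mid x)\to\Phi\Big(\frac e{1+x_1}\Big).
\]
Both convergences are uniform in $e$, by P\'olya's theorem. The first limit has kurtosis greater than three, so it differs from the second at every $x$.
\end{proof}

\end{document}
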